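# Exact Rates and Optimal Kernels for Instrumental Variable Regression via Kernel Maximum Moment Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the error of kernel maximum moment instrumental variable regression (MMR-IV) depends on the instrument kernel. We consider periodic, mildly ill-posed problems with a structural function of smoothness $s$, a treatment of dimension $d$, and an instrument of dimension $q$. First, under exact identification, every fixed kernel that satisfies a link condition attains the minimax rate, with a penalty of smaller order than $1/n$. Second, when $q>d$, a kernel is rate optimal if and only if its Fourier coefficients decay no faster than $|j|^{-(s+d/2)}$. We find the exact rate of every Matérn kernel, and show that one irrelevant instrument reduces the Gaussian kernel from the minimax rate to a logarithmic one. The lower bound holds simultaneously for all penalties, so no tuning rule avoids it. Lastly, minimizing the loss over a fixed ball attains the upper bounds without knowledge of the degree of ill-posedness.

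## 1 Introduction

Nonparametric instrumental variable (IV) regression recovers a causal response function from confounded data [17]. Its minimax rates are known [6, 11]. The estimators known to attain them regularize twice, once in the treatment and once in the instrument [5, 12, 15].

Zhang, Imaizumi, Schölkopf and Muandet [1] proposed a simpler method, MMR-IV. It fixes a kernel $k$ on the instruments and solves one penalized least squares problem weighted by the kernel matrix. They proved consistency and asymptotic normality, the latter around a penalized target in the nonparametric case. They left open how large the error is and how $k$ should be chosen. Later work gave upper bounds for estimators of this type [3, 9, 14], but no matching lower bounds.

In this paper, we answer both questions at the level of rates. The answer depends on whether there are *surplus instruments*, that is, nonzero functions $w$ with $\mathbb E[w(Z)\mid X]=0$. Table 1 summarizes it, with $a$ denoting the degree of ill-posedness.

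**Table 1.** Worst-case $L^2$ error of optimally tuned MMR-IV. The minimax rate is $n^{-s/(2s+2a+d)}$.

| Spectrum of $k$ at frequency $x$ | Exactly identified | $q>d$ |
|---|---|---|
| $x^{-2b}$ with $4b\le 2s+d$ | minimax | minimax |
| $x^{-2b}$ with $4b>2s+d$ | minimax | $n^{-2s/(2s+4a+4b+d)}$ |
| Gaussian | minimax | between two powers of $1/\log n$ |

Our contributions are as follows:

(i) We prove that the original estimator, with a fixed kernel and no sample splitting, is minimax optimal under exact identification.

(ii) We identify the additional error caused by surplus instruments, and prove a lower bound for it along the entire regularization path.

(iii) We characterize the rate-optimal kernels by a condition that does not involve the strength of the instrument.

(iv) We show that a norm constraint selects the penalty at the optimal rate.

Section 2 gives the setting and Section 3 our approach. Section 4 treats hyperparameter selection, and Section 5 states the main results. Related work is discussed in Section 6 and an example in Section 7. The proofs are in the appendix.

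## 2 Preliminaries

### 2.1 Instrumental Variable Regression

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $q\ge d$. We observe $n$ independent copies $(x_i,y_i,z_i)$ of $(X,Y,Z)\in\mathbb T^d\times\mathbb R\times\mathbb T^q$, where
$$Y=f^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0.$$

**Notation.** On each torus, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the uniform distribution. The real Fourier bases are $(\varphi_j)$ on $\mathbb T^d$ and $(\psi_j)$ on $\mathbb T^q$. We call $\omega_j=(1+|j|^2)^{1/2}$ the frequency of the index $j$. Let $\Lambda=(1-\Delta)^{1/2}$, and let $P_m$ project onto frequencies at most $m$. Sample averages are denoted by $\mathbb P_n$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

Fix $s>d/2$. The hypothesis space is the Sobolev reproducing kernel Hilbert space (RKHS) $\mathcal H_l$ with norm $\|f\|_l=\|\Lambda^sf\|$.

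**Assumption 1 (Model).** $X$ has a bounded density, and $Z$ has a density $p$ bounded above and away from zero. Moreover, $\|f^*\|_l\le1$ and $\mathbb E[\varepsilon^2\mid Z]\le1$.

We call the law of $(X,Z)$ the *design*. Worst cases are taken over $(f^*,\varepsilon)$ for a fixed design.

### 2.2 Maximum Moment Restriction

Consider the kernel $k(z,z')=\sum_j\kappa(\omega_j)\psi_j(z)\psi_j(z')$, with RKHS $\mathcal H_k$. On either torus, write $K=\kappa(\Lambda)$ and $\|h\|_k=\|K^{-1/2}h\|$. The empirical maximum moment risk [16] and the MMR-IV estimator [1] are
$$\widehat R_V(f)=\frac1{n^2}\sum_{i,i'}(y_i-f(x_i))\,k(z_i,z_{i'})\,(y_{i'}-f(x_{i'})),\qquad 
\hat f_\lambda=\arg\min_{f\in\mathcal H_l}\ \widehat R_V(f)+\lambda\|f\|_l^2 .$$

**Assumption 2 (Kernel).** The function $\kappa:[1,\infty)\to(0,1]$ is continuous and nonincreasing, with $\kappa(1)=1$. It satisfies $\kappa(xy)\lesssim\kappa(x)\kappa(y)$ and $\kappa(x)\lesssim x^{-\beta}$ for some $\beta>q$.

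This covers the periodized Matérn kernels, $\kappa(x)=(1+\sigma^2(x^2-1))^{-b}$ with $b>q/2$. The Euclidean Laplacian kernel is the case $b=(q+1)/2$. It also covers the Gaussian kernel, $\kappa(x)=e^{-\sigma^2(x^2-1)/2}$, and the finite averages of Gaussian kernels used in [1].

Define $T$ by $\langle h,Tg\rangle=\mathbb E[h(Z)g(X)]$, and put $G=T^*KT$. The population risk at $f^*+g$ is $\langle g,Gg\rangle$. The next assumption says that $T$ smooths by $a$ derivatives in the norms relevant to $k$.

**Assumption 3 (Link).** For some $a\ge0$ and all $g\in L^2(\mathbb T^d)$:

(i) $\|Tg\|\lesssim\|\Lambda^{-a}g\|$ and $\langle g,Gg\rangle\asymp\|K^{1/2}\Lambda^{-a}g\|^2$;

(ii) $\|KTg\|\lesssim\|\Lambda^aGg\|\lesssim\|K\Lambda^{-a}g\|$ and $\|Gg\|\lesssim\|K\Lambda^{-2a}g\|$.

It holds for additive first stages of the kind considered in [1].

**Proposition 1.** *Let $X=t(Z)+V$, where $V$ is independent of $Z$ and $|\mathbb Ee^{ij\cdot V}|\asymp\omega_j^{-a}$. Assumption 3 holds in each of the following cases.*

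*(A) The density $p$ is smooth and positive, $t$ is smooth with Jacobian of rank $d$ everywhere, and $k$ is any Matérn kernel.*

*(B) $Z$ is uniform, $t(Z)$ consists of its first $d$ coordinates, and $k$ is any kernel satisfying Assumption 2.*

Assumptions 1–3 are in force from now on.

## 3 Our Approach

**Surplus instruments.** Let
$$\mathcal S=\{w\in\mathcal H_k:T^*w=0\}=\{w\in\mathcal H_k:\mathbb E[w(Z)\mid X]=0\}.$$
In the spirit of [7], we call the design *exactly identified* if $\mathcal S=\{0\}$. This holds in Proposition 1 when $t$ is a diffeomorphism. The next lemma shows that the remaining instruments behave like functions of $d$ variables, whatever the value of $q$.

**Lemma 1.** *There is a linear bijection $U$ from $\{v\in L^2(\mathbb T^d):\|v\|_k<\infty\}$ onto the orthogonal complement $\mathcal S^\perp$ in $\mathcal H_k$, such that*
$$T^*Uv=\Lambda^{-a}v,\qquad\|Uv\|_k\asymp\|v\|_k,\qquad\|Uv\|\lesssim\|v\|.$$
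*If $q>d$, there are a constant $m_0$ and increasing subspaces $\mathcal S_m\subset\mathcal S$, $m\ge m_0$, with $\dim\mathcal S_m\asymp m^q$ and $\kappa(m)\|w\|_k^2\le4\|w\|^2$ on $\mathcal S_m$.*

**First-order conditions.** For a fitted function $\hat f$, put $\delta=\hat f-f^*$ and
$$\hat h=\frac1n\sum_i(y_i-\hat f(x_i))k(z_i,\cdot),\qquad\xi(h)=\mathbb P_n[\varepsilon h(Z)],\qquad\zeta(h,g)=(\mathbb P_n-\mathbb E)[h(Z)g(X)].$$
Then $\widehat R_V(\hat f)=\|\hat h\|_k^2$. For $\hat f=\hat f_\lambda$, the reproducing property and stationarity give, for all $h\in\mathcal H_k$ and $g\in\mathcal H_l$,
$$\langle\hat h,h\rangle_k+\langle h,T\delta\rangle=\xi(h)-\zeta(h,\delta),\tag{1}$$
$$\langle\hat h,Tg\rangle+\zeta(\hat h,g)=\lambda\langle\hat f,g\rangle_l.\tag{2}$$

The usual analysis eliminates $\hat h$ and compares the sampling error with $\lambda$. That requires $n\lambda\to\infty$, which fails for the penalties we need. We instead keep both unknowns, as in the theory of penalized saddle point problems [4]. The operator $T$ controls the low frequencies of $\delta$ and of the component of $\hat h$ in $\mathcal S^\perp$. The RKHS norms control their high frequencies. The size of $\kappa$ then cancels everywhere except in the component of $\hat h$ in $\mathcal S$.

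## 4 Hyperparameter Selection

Define two frequencies by
$$J_1^{2s+2a+d}=n,\qquad J_2^{s+2a+d/2}=n\,\kappa(J_2).\tag{3}$$
Let $J_*=J_1$ for an exactly identified design, and $J_*=\min(J_1,J_2)$ otherwise. The theoretical penalty is
$$\lambda_*=\kappa(J_*)J_*^{-2s-2a}.$$
It always satisfies $n\lambda_*\to0$. For a Gaussian kernel under exact identification, it is exponentially small in a power of $n$.

The value $\lambda_*$ depends on unknown features of the design. A feasible alternative is Ivanov regularization:
$$\tilde f\in\arg\min\{\widehat R_V(f):\|f\|_l\le2\}.\tag{4}$$
When the constraint binds, this amounts to decreasing $\lambda$ until $\|\hat f_\lambda\|_l=2$. It uses the norm bound in Assumption 1, but neither $a$ nor any knowledge of $\mathcal S$.

## 5 Theoretical Result: Rates and Optimal Kernels

### 5.1 Upper Bounds

**Theorem 1.** *Uniformly over $(f^*,\varepsilon)$, we have $\|\hat f_{\lambda_*}-f^*\|=O_P(J_*^{-s})$.*

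**Theorem 2.** *Uniformly over $(f^*,\varepsilon)$, every solution of (4) satisfies $\|\tilde f-f^*\|=O_P(J_*^{-s})$.*

The benchmark is the classical rate of [6, 11], which we record for the present model.

**Proposition 2.** *For each design, the minimax rate in probability is $J_1^{-s}=n^{-s/(2s+2a+d)}$.*

Thus, under exact identification, the choice of kernel does not affect the rate.

### 5.2 Lower Bound Along the Regularization Path

When $q>d$, the loss in Theorem 1 is real. It occurs in every design, with or without confounding.

**Theorem 3.** *Let $q>d$ and let $s$ be an integer. Fix a law of $(X,Z,\varepsilon)$ with $\varepsilon=\varepsilon_0+\eta$, where $\eta$ is a nondegenerate centered Gaussian variable independent of $(X,Z,\varepsilon_0)$. There is $\gamma=\gamma(d,q,s,\beta)$ with the following property. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all large $n$ with $J_2\le J_1$, some $f^*$ with $\|f^*\|_l=1$ satisfies*
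$$\Pr\Big(\inf_{\lambda>0}\|\hat f_\lambda-f^*\|\ge c_\epsilon\max\{J_2,(\log n)^\gamma\}^{-s}\Big)\ge1-\epsilon.$$

The infimum is inside the probability. The bound therefore applies to every form of cross validation for $\lambda$, and to an oracle that knows $f^*$. Together with Theorem 1 and Proposition 2, it shows that $J_*^{-s}$ is the exact rate whenever $J_2\ge(\log n)^\gamma$.

For Matérn kernels, $J_2\asymp n^{2/(2s+4a+4b+d)}$. For Gaussian kernels, $J_2\asymp\sqrt{\log n}$. This gives Table 1.

### 5.3 Optimal Kernels

**Corollary 1.** *Let $q>d$ and let $s$ be an integer. Some choice of $\lambda$, possibly data dependent, makes MMR-IV minimax rate optimal if and only if*
$$\inf_{x\ge1}x^{s+d/2}\kappa(x)>0.\tag{5}$$
*In that case (4) is also rate optimal. Assumption 2 is compatible with (5) if and only if $q<s+d/2$.*

In particular, the Laplacian kernel is optimal exactly when $q+1\le s+d/2$. A Gaussian kernel of fixed bandwidth is never optimal when $q>d$.

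## 6 Related Work

The closest rate results concern the same loss. Mastouri et al. [14] obtain rates for its proximal version. Beyhum, Lapenta and Lavergne [3] combine it with a spline penalty. Their uniform error bound has a stochastic term $(n\lambda)^{-1/2}$, assumes $n\lambda\to\infty$, and is not claimed to be sharp. Florens and Lapenta [9] study partly linear models without smoothing on the instruments. These works allow more general designs than ours.

For parametric models, the loss yields root-$n$ inference [1, 13], and [22] proposes criteria for selecting $k$. Florens and Sokullu [10] study optimal weighting operators for linear inverse problems. Dikkala et al. [8] analyze a related adversarial estimator with an additional penalty on the test function. Minimax results for kernel and neural two-stage methods appear in [15] and [12], and both tune a first stage.

The mechanism in Theorem 3 is related to the many-instruments effect [2]. Here the kernel is fixed, and decreasing $\lambda$ makes more surplus moments active. The smallest penalties are excluded by a local argument in the spirit of Rakhlin and Zhai's result on kernel interpolation [18].

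## 7 Example

The low-dimensional experiments in [1] use $X=Z_1+V$, a second instrument $Z_2$ that does not affect $X$, and Gaussian kernels. Consider the periodic version of this design with wrapped Laplace noise $V$, so that $d=1$ and $a=2$. Take $s=3$.

With $Z_1$ alone, every kernel in Assumption 2 attains the minimax rate $n^{-3/11}$. With $(Z_1,Z_2)$, the Laplacian kernel still attains it. The Matérn kernel with $b=5/2$ has rate $n^{-6/25}$, and Gaussian kernels attain no polynomial rate. The noise $V$ in [1] is Gaussian, so these statements do not apply directly to those experiments.

## 8 Conclusion and Discussion

The single-stage kernel loss costs nothing in rate under exact identification. When $q>d$, its cost is determined by the kernel spectrum through (3), and (5) characterizes the kernels that avoid it.

The results concern periodic domains, fixed radial spectra and polynomial ill-posedness. For Gaussian kernels, we verified the link condition only in design (B), and our two logarithmic exponents need not agree. The lower bound assumes integer $s$ and does not cover overidentified designs with $q=d$.

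## Appendix A. Detailed Proofs

### A.1 Proof of Proposition 1

Write $T=SC_V$, where $C_Vg(x)=\mathbb Eg(x+V)$ and $Su=p\cdot(u\circ t)$. The operator $C_V$ is a Fourier multiplier of modulus $\asymp\omega_j^{-a}$. In case (B), $S$ is an isometry and $KS=SK$. Hence $G=C_V^*KC_V$, and all claims follow.

In case (A), let $E_r=S^*K^rS$ for $r=0,1,2$. We use the pseudodifferential calculus on closed manifolds [19]. The operator $pK^rp$ is classical of order $-2br$, with positive principal symbol. Localize it by a partition of unity to charts $(x,y)$ in which $t(x,y)=x$. The remainders are smoothing.

A localized piece with left symbol $\sigma(x,y;\nu,\nu')$ acts on functions of $x$ alone through $\sigma(x,y;\nu,0)$. The adjoint of composition with $t$ then integrates over $y$ against a positive Jacobian. Thus $E_r$ is a pseudodifferential operator on $\mathbb T^d$ of order $-2br$, with positive principal symbol.

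It is therefore elliptic. It is also self-adjoint and nonnegative. Its null space consists of smooth functions with $Su=0$, and is trivial because a submersion between tori is onto. Hence $E_r:H^\rho\to H^{\rho+2br}$ is an isomorphism for every $\rho$. Positivity and invertibility of $\Lambda^{br}E_r\Lambda^{br}$ on $L^2$ give $\langle u,E_ru\rangle\asymp\|\Lambda^{-br}u\|^2$.

It follows that $\|K^{r/2}Tg\|\asymp\|\Lambda^{-a-br}g\|$. Since $G=C_V^*E_1C_V$, we also have $\|\Lambda^\rho Gg\|\asymp\|\Lambda^{\rho-2a-2b}g\|$. These relations imply Assumption 3. ∎

### A.2 Proof of Lemma 1

Since $\langle h,KTg\rangle_k=\langle T^*h,g\rangle$, the functions $KTg$ are dense in $\mathcal S^\perp$. For $h\in\mathcal S^\perp$, Assumption 3(i) gives
$$\|h\|_k=\sup_g\frac{\langle T^*h,g\rangle}{\langle g,Gg\rangle^{1/2}}\asymp\|\Lambda^aT^*h\|_k .$$
If $\|v\|_k<\infty$, the functional $KTg\mapsto\langle\Lambda^{-a}v,g\rangle$ is bounded. Let $Uv\in\mathcal S^\perp$ be its Riesz representer. Then $U$ inverts $\Lambda^aT^*$ on $\mathcal S^\perp$. The inequality $\|h\|\lesssim\|\Lambda^aT^*h\|$ holds for $h=KTg$ by Assumption 3(ii), and extends to $\mathcal S^\perp$ by continuity.

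Next, diagonalize the quadratic form $\|\cdot\|^2$ on $(\mathcal S,\|\cdot\|_k)$. Let $\mathcal S_m$ be spanned by the eigenvectors with eigenvalue at least $\kappa(m)/4$. The min–max principle gives $\dim\mathcal S_m\le\#\{j:\kappa(\omega_j)\ge\kappa(m)/4\}\lesssim m^q$.

For the reverse bound, consider those $h=P_mh$ whose decomposition $h=Uv+w$, with $w\in\mathcal S$, satisfies $P_{Cm}v=0$. For such $h$,
$$\|Uv\|\lesssim\kappa(Cm)^{1/2}\|v\|_k\lesssim\kappa(Cm)^{1/2}\|h\|_k\lesssim\kappa(C)^{1/2}\|h\|.$$
Fix $C$ so large that $\|w\|\ge\|h\|/2$. Then $h\mapsto w$ is injective on this space, and $\kappa(m)\|w\|_k^2\le\|h\|^2\le4\|w\|^2$. We imposed $O(m^d)$ constraints on a space of dimension $\asymp m^q$. Since $q>d$, min–max gives $\dim\mathcal S_m\gtrsim m^q$ for large $m$. We take $m_0$ to be a power of two. ∎

### A.3 Second-Moment Bounds

For $J\ge1$, define
$$|g|_J^2=\|g\|^2+J^{-2s}\|g\|_l^2,\qquad[h]_J^2=\|h\|^2+\kappa(J)\|h\|_k^2,$$
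the latter on either torus. Both norms decrease in $J$.

**Lemma 2.** *Let $(h_i)$ and $(g_j)$ be orthonormal bases of Hilbert spaces of functions of $z$ and $x$, respectively. The norms of $\xi$ and $\zeta$ on these spaces satisfy*
$$\mathbb E\|\xi\|^2\lesssim\frac1n\sum_i\|h_i\|^2,\qquad\mathbb E\|\zeta\|^2\lesssim\frac1n\sum_i\|h_i\|^2\sum_j\|g_j\|_\infty^2.$$

*Proof.* Bound the squared norms by $\sum_i\xi(h_i)^2$ and $\sum_{i,j}\zeta(h_i,g_j)^2$, and compute variances. ∎

We record the sums that will be needed. They follow from $s>d/2$, Lemma 1, and the bound $\kappa(x)/\kappa(J)\lesssim(x/J)^{-\beta}$ for $x\ge J$.

- For the norm $|\cdot|_J$, the sum over $j$ is $O(J^d)$.
- For the functions $Uv$ normed by $[v]_J$, the sum over $i$ is $O(J^d)$.
- For $[\cdot]_m$ on $\mathbb T^q$, it is $O(m^q)$.
- For $\|\cdot\|_k$ it is $O(1)$, and $O(m^{q-\beta})$ on frequencies above $m$.

### A.4 Proof of Theorems 1 and 2

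Fix $J\ge1$ and $\Gamma\ge1$. By Lemma 2, with probability $1-O(\Gamma^{-2})$, the following hold for all $v,h,g$:
$$|\xi(Uv)|\le\Gamma\sqrt{J^d/n}\,[v]_J,\qquad|\zeta(Uv,g)|\le\Gamma J^dn^{-1/2}[v]_J|g|_J,$$
$$|\xi(h)|\le\Gamma n^{-1/2}\|h\|_k,\qquad|\zeta(h,g)|\le\Gamma\sqrt{J^d/n}\,\|h\|_k|g|_J.$$
We work on this event. Let $\hat f$ satisfy (1)–(2) for some $\lambda\ge0$, and write $\hat h=U\hat v+\hat w$ with $\hat w\in\mathcal S$. Introduce the rescaled quantities
$$D=|\delta|_J,\quad B=\frac{J^a\|U\hat v\|_k}{\sqrt{\kappa(J)}},\quad H=\frac{J^a[\hat v]_J}{\kappa(J)},\quad W=\frac{\Gamma J^{2a+d/2}\|\hat w\|_k}{\sqrt n\,\kappa(J)},\quad\mu=\frac{\lambda J^{2a}}{\kappa(J)},$$
$$\alpha=\frac{\Gamma J^{a+d/2}}{\sqrt n}+\mathbf 1_{\{\mathcal S\ne\{0\}\}}\frac{\Gamma^2J^{2a+d/2}}{n\,\kappa(J)},\qquad\alpha'=\alpha J^{d/2}.$$
We test the system in four ways.

*Surplus component.* Equation (1) with $h=\hat w$ reads $\|\hat w\|_k^2=\xi(\hat w)-\zeta(\hat w,\delta)$. Hence
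$$W\le\alpha+\alpha'D.\tag{6}$$

*Low frequencies of $\delta$.* Use (1) with $h=Uv$, where $v=\Lambda^aP_J\delta$. Then $\langle h,T\delta\rangle=\|P_J\delta\|^2$ and $\langle\hat w,h\rangle_k=0$. Both $[v]_J$ and $\kappa(J)^{1/2}\|h\|_k$ are $\lesssim J^a\|P_J\delta\|$. Since $D\lesssim\|P_J\delta\|+J^{-s}\|\delta\|_l$, we obtain
$$D\lesssim B+\alpha+\alpha'D+J^{-s}\|\delta\|_l.\tag{7}$$

*Low frequencies of $\hat v$.* Use (2) with $g=\Lambda^aP_J\hat v$. Then $\langle\hat h,Tg\rangle=\|P_J\hat v\|^2$, and $J^{-s}\|g\|_l\le|g|_J\lesssim J^a\|P_J\hat v\|$. Since $[\hat v]_J\lesssim\|P_J\hat v\|+\kappa(J)^{1/2}\|U\hat v\|_k$, we obtain
$$H\lesssim B+\mu J^s\|\hat f\|_l+\alpha'H+W.\tag{8}$$

*Energy identity.* Subtract (2) with $g=\delta$ from (1) with $h=U\hat v$. The term $\zeta(U\hat v,\delta)$ cancels, leaving $\|U\hat v\|_k^2+\lambda\langle\hat f,\delta\rangle_l=\xi(U\hat v)+\zeta(\hat w,\delta)$. Thus
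$$B^2+\mu\langle\hat f,\delta\rangle_l\le\alpha H+WD.\tag{9}$$

Now take $J=\theta J_*$ for a constant $\theta\in(0,1]$. By (3), $\alpha\le2\Gamma^2\theta^sJ^{-s}$. Since $s>d/2$, we have $\alpha'\to0$. For large $n$, (6)–(9) therefore give
$$D\lesssim B+\alpha+J^{-s}\|\delta\|_l,\qquad B^2+\mu\langle\hat f,\delta\rangle_l\le C\alpha\big(B+\alpha+D+\mu J^s\|\hat f\|_l\big)+\alpha'D^2,\tag{10}$$
with constants independent of $\Gamma$ and $\theta$.

For Theorem 1, take $\theta=1$, so that $\mu=J^{-2s}$. We have $2\langle\hat f,\delta\rangle_l\ge\|\delta\|_l^2-1$ and $\|\hat f\|_l\le1+\|\delta\|_l$. With $F=B+J^{-s}\|\delta\|_l$, (10) becomes
$$D\lesssim F+\alpha,\qquad F^2\lesssim J^{-2s}+\alpha(F+\alpha+J^{-s})+\alpha'F^2.$$
Hence $\|\delta\|\le D\lesssim\Gamma^2J_*^{-s}$.

For Theorem 2, the Karush–Kuhn–Tucker conditions show that $\hat f=\tilde f$ satisfies (1)–(2) with a multiplier $\lambda\ge0$. Moreover, $\|\hat f\|_l=2$ if $\lambda>0$. Therefore $\mu\langle\hat f,\delta\rangle_l\ge2\mu$ and $\|\delta\|_l\le3$. Choose $\theta=\theta(\Gamma)$ so that $C\alpha J^s\le1$. The term containing $\mu$ on the right of (10) is then absorbed, and
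$$D\lesssim B+J^{-s},\qquad B^2\lesssim J^{-s}(B+J^{-s})+\alpha'D^2.$$
Hence $\|\delta\|\lesssim(\theta J_*)^{-s}$. Since $\Gamma$ was arbitrary, both theorems follow. ∎

### A.5 Bounds Uniform over Scales

Put $\ell=\log n$ and $\bar m=(n/\ell^6)^{1/q}$. Let $\mathcal G_Q$ be the span of the $\varphi_j$ with $Q_0<\omega_j\le2Q_0$, where $Q_0$ is the least power of two not below $Q$. Its frequencies lie in $(Q,4Q]$. Call $i$ *crowded at level $m$* if another $x_{i'}$ lies within distance $\rho_m$ of $x_i$, where $\rho_m^d=m^q/(n\ell)^2$.

**Lemma 3.** *In the setting of Theorem 3, with probability tending to one, the following hold for all $m\in[1,\bar m]$ and $Q\in[1,n^3]$.*

*(a) For all $h$ and $g$, $\ |\xi(h)|\lesssim\ell\sqrt{m^q/n}\,[h]_m$ and $|\zeta(h,g)|\lesssim\ell^3\sqrt{(m^q+Q^d)/n}\,[h]_m|g|_Q$.*

*(b) If $\ell^6m^q\le Q^d$ and $h=P_mh$, then $\sup\{\zeta(h,g):g\in\mathcal G_Q,\ \|g\|=1\}\gtrsim\sqrt{Q^d/n}\,\|h\|$.*

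*(c) If $m\ge m_0$, some $w\in\mathcal S_m$ has $\|w\|=1$, $\mathbb P_nw^2\lesssim1$ and $\xi(w)\gtrsim\ell^{-2}\sqrt{m^q/n}$, and satisfies $w(z_i)=0$ for every $i$ crowded at level $m$.*

*Proof.* We use the matrix Rosenthal inequality [21, Theorem I] in the following form. Let $A_i$ be independent centered matrices with dimensions polynomial in $n$ and $\|A_i\|\le R$. Then
$$\mathbb E\Big\|\sum A_i\Big\|^2\lesssim\ell^2\Big(\Big\|\sum\mathbb EA_iA_i^\top\Big\|+\Big\|\sum\mathbb EA_i^\top A_i\Big\|+R^2\Big).\tag{11}$$

On both $\mathcal S_m$ and the range of $P_m$, we have $\|h\|_\infty^2\lesssim m^q[h]_m^2\lesssim m^q\|h\|^2$. The matrix Chernoff inequality [20, Theorem 1.1] shows that $\mathbb P_nh^2\asymp\|h\|^2$ on either space, except with probability $O(m^qe^{-cn/m^q})$. We apply this at $m=\bar m$, which covers all smaller $m$.

(a) By rounding upward, it suffices to treat dyadic $m$ and $Q$. The bound on $\xi$ follows from Lemma 2, Chebyshev's inequality, and a union bound over $O(\ell)$ scales.

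For $\zeta$, Lemma 2 shows that frequencies above a sufficiently large power of $n$ contribute $O(1/n)$ to the expected squared norm. The remaining matrix is an average of centered rank-one matrices. The two factors have squared lengths $O(m^q)$ and $O(Q^d)$, and bounded second-moment matrices. Since $m^q\le n$, (11) gives $\mathbb E\|\zeta\|^2\lesssim\ell^2(m^q+Q^d)/n$. Each of the $O(\ell^2)$ pairs of scales thus fails with probability $O(\ell^{-4})$.

(b) It suffices to treat dyadic $Q$ and the largest permitted $m$, for which $M:=m^q=\min(Q^d,n)/\ell^6\ge1$. Let $\Psi(z)$ and $\Phi(x)$ list the Fourier bases of the range of $P_m$ and of $\mathcal G_Q$. Then $|\Psi|^2\lesssim M$ and $|\Phi|^2=\dim\mathcal G_Q\asymp Q^d$ everywhere. Put
$$A_i=\Psi(z_i)\Phi(x_i)^\top-\mathbb E[\Psi(Z)\Phi(X)^\top].$$
We must show that $(\sum A_i)(\sum A_i)^\top\succeq cnQ^dI$.

The mean in $A_i$ has bounded norm. If $u$ is the coefficient vector of $h$ and $|u|=1$, then
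$$\sum_i|A_i^\top u|^2\ge\tfrac12n\dim(\mathcal G_Q)\,\mathbb P_nh^2-Cn\gtrsim nQ^d.$$
It remains to bound $\Omega=\sum_{i\ne i'}A_iA_{i'}^\top$. For a uniformly random subset $\mathcal I$ of the sample,
$$\Omega=4\,\mathbb E_{\mathcal I}\sum_{i\in\mathcal I}A_iF^\top,\qquad F=\sum_{i\notin\mathcal I}A_i.$$
Fix $\mathcal I$ and let $F_\infty=\sup_x|F\Phi(x)|$. Conditionally on $F$, the three terms in (11) are $O(nF_\infty^2)$, $O(nM\|F\|^2)$ and $O(MF_\infty^2)$. Therefore
$$\mathbb E\Big\|\sum_{i\in\mathcal I}A_iF^\top\Big\|^2\lesssim\ell^2n\big(\mathbb EF_\infty^2+M\,\mathbb E\|F\|^2\big).$$
By (11), $\mathbb E\|F\|^2\lesssim\ell^2nQ^d$.

By Bernstein's inequality for trigonometric polynomials, $F_\infty$ is comparable to a maximum over a fixed grid of $O(Q^d)$ points. At each point, $\mathbb E|A_i\Phi(x)|^2\lesssim MQ^d$ and $|A_i\Phi(x)|^2\lesssim MQ^{2d}$. Applying (11) to the block-diagonal matrix indexed by the grid gives $\mathbb EF_\infty^2\lesssim\ell^2(nMQ^d+MQ^{2d})$. By Jensen's inequality,
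$$\mathbb E\|\Omega\|^2\lesssim\ell^4(nQ^d)^2\big(M/Q^d+M/n\big)\lesssim\ell^{-2}(nQ^d)^2.$$
Chebyshev's inequality and a union bound over $O(\ell)$ scales prove (b).

(c) By rounding downward, it suffices to treat dyadic $m$, with crowding at level $2m$. The expected number of crowded indices is $O(m^q/\ell^2)$. Except with probability $O(\ell^{-2})$, the functions in $\mathcal S_m$ that vanish at the corresponding $z_i$ therefore form a space of dimension $r\gtrsim m^q$.

Condition on everything except the Gaussian noise. In an $L^2$-orthonormal basis of this space, $\xi$ is a Gaussian vector with covariance at least $cI/n$. Bounding its density shows that it has length below $\ell^{-2}\sqrt{r/n}$ with probability at most $(C\ell^{-2})^r$. A union bound completes the proof. ∎

### A.6 Proof of Theorem 3

Let
$$N=L\max(J_2,\ell^\gamma),\qquad N_1=N^{2s/d},\qquad\lambda_0=\ell N_1^{d-2s}/n,$$
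where $L\ge1$ and $\gamma>6/d$ are large constants chosen below. By (3) and $J_2\le J_1$,
$$n\kappa(N)\le N^{s+2a+d/2},\qquad\sqrt n\,\kappa(N)N^{-a}\lesssim\kappa(L).\tag{12}$$
Choose a basis function $\varphi_{j_0}\in\mathcal G_N$, and put $f^*=\omega_{j_0}^{-s}\varphi_{j_0}$. Suppose that some $\lambda>0$ gives
$$\|\delta\|=\|\hat f_\lambda-f^*\|\le cN^{-s},\tag{13}$$
where $c\le4^{-s}/2$ is a small constant. We derive a contradiction on an event of probability at least $1-\epsilon$ that does not depend on $\lambda$. On this event Lemma 3 holds.

**Step 1: the case $\lambda\ge\lambda_0$.** Here a surplus moment remains unfitted, and its noise violates (2).

Fix $w_0\in\mathcal S$ with $\|w_0\|_k=1$, and let $m_1$ be a constant chosen below. By Lemma 2 and the Gaussian component of $\varepsilon$, there is $\Gamma\ge1$ such that the following hold with probability at least $1-\epsilon/2$, for all $h\in\mathcal H_k$, $f\in\mathcal H_l$ and $g\in\mathcal G_N$:
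$$\begin{aligned}
&|\xi(w_0)|\ge\Gamma^{-1}n^{-1/2},\qquad|\xi(h)|+|\zeta(h,\varphi_{j_0})|\le\Gamma n^{-1/2}\|h\|_k,\\
&|\zeta(w_0,f)|\le\Gamma n^{-1/2}N_1^{d/2}|f|_{N_1},\\
&|\xi(KTg)|+|\zeta(KTg,f)|\le\Gamma\kappa(N)N^{-a}\sqrt{N^d/n}\,\big(1+N_1^{d/2}|f|_{N_1}\big)\|g\|,\\
&|\zeta(h-P_{m_1}h,g)|\le\Gamma m_1^{(q-\beta)/2}\sqrt{N^d/n}\,\|h\|_k\|g\|.
\end{aligned}\tag{14}$$
The third line uses Assumption 3(ii). The constant $\Gamma$ depends on $\epsilon$, but not on $L$, $c$ or $m_1$.

Comparing the objective with its value at $f^*$ gives
$$\|\hat h\|_k^2+\lambda\|\hat f\|_l^2\le\Gamma^2/n+\lambda.\tag{15}$$
Hence $\|\delta\|_l\le2+\Gamma(n\lambda_0)^{-1/2}$. With (13), this yields
$$N_1^{d/2}|\delta|_{N_1}\le c+o(1).\tag{16}$$

Equation (1) with $h=KTg$ reads $\langle\hat h,Tg\rangle=\xi(KTg)-\zeta(KTg,\delta)-\langle Gg,\delta\rangle$. Put $\theta=c+\Gamma\kappa(L)$. Then (12)–(14), (16) and Assumption 3(ii) give
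$$|\langle\hat h,Tg\rangle|\lesssim\theta N^{d/2}n^{-1}\|g\|\qquad(g\in\mathcal G_N).\tag{17}$$
By (13), $\langle\hat f,\varphi_{j_0}\rangle_l\ge N^s/2$. Equation (2) with $g=\varphi_{j_0}$ therefore gives
$$\lambda N^s/2\le C\theta N^{d/2}/n+\Gamma^2/n+\Gamma\sqrt{\lambda/n}.$$
Since $\Gamma\sqrt{\lambda/n}\le\lambda+\Gamma^2/n$, we get $\lambda N^s\lesssim(\theta+o(1))N^{d/2}/n$. In particular $\lambda\le1/n$, so (15) gives $\|\hat h\|_k\le2\Gamma n^{-1/2}$.

For $g\in\mathcal G_N$ we have $|\langle\hat f,g\rangle_l|\le(4N)^{2s}\|\hat f\|\|g\|\lesssim N^s\|g\|$. Thus (2) and (17) imply
$$\sup_{g\in\mathcal G_N,\,\|g\|=1}\zeta(\hat h,g)\lesssim(\theta+o(1))N^{d/2}/n.\tag{18}$$

On the other hand, take $c\le1/(4\Gamma^2)$. Equation (1) with $h=w_0$, together with (14) and (16), gives $|\langle\hat h,w_0\rangle_k|\ge n^{-1/2}/(2\Gamma)$. Choose $m_2$ with $\|w_0-P_{m_2}w_0\|_k\le1/(8\Gamma^2)$. Then
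$$\|P_{m_2}\hat h\|\ge\kappa(m_2)^{1/2}\|P_{m_2}\hat h\|_k\ge\kappa(m_2)^{1/2}n^{-1/2}/(4\Gamma).$$
Apply Lemma 3(b) to $P_{m_1}\hat h$, and the last line of (14) to the remainder. For a sufficiently large constant $m_1\ge m_2$, the left side of (18) is at least $\tau N^{d/2}/n$. Here $\tau>0$ depends on $\Gamma$, but not on $L$ or $c$. Taking $L$ large and $c$ small contradicts (18).

**Step 2: if $\lambda<\lambda_0$, surplus moments are fitted.** Put $\Theta=N^{s+d/2}$, and relate $Q$ to $m$ by $Q^d=\Theta m^q$. For large $\gamma$, we have $\Theta\ge\ell^6$ and
$$n\lambda\,\Theta^{(2s-d)/d}\le\ell N^{-(s-d/2)(2s-d)/d}\le1.\tag{19}$$
Hence the equation $\kappa(m)=n\lambda Q^{2s-d}$ has a unique solution $m\ge1$. Replace it by $\bar m$ if it exceeds $\bar m$. Then
$$n\lambda Q^{2s-d}\le\kappa(m),\quad\text{with equality if }m<\bar m.\tag{20}$$
Since $N\le LJ_1$, we have $Q^d\le n^2$ for large $n$.

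By Lemma 3(a), (b) and duality, there is $g\in\mathcal G_Q$ with
$$\zeta(h,g)=\xi(h)\ \text{ for all }h=P_mh,\qquad\|g\|^2\lesssim\ell^2/\Theta.$$
We use $f^*+g$ as a competitor. Its empirical moment against $h\in\mathcal H_k$ is
$$\xi(h')-\zeta(h',g)-\langle h,Tg\rangle,\qquad h'=h-P_mh.$$
Here $[h']_m^2\le2\kappa(m)\|h\|_k^2$. Since $Q\ge Nm$, (12) also gives
$$\kappa(Q)Q^{-2a}\lesssim\kappa(m)\kappa(N)N^{-2a}\le\kappa(m)Q^d/n.$$
Lemma 3(a) and Assumption 3(i) now yield $\widehat R_V(f^*+g)\lesssim\ell^8\kappa(m)m^q/n$. By (20), $\lambda\|f^*+g\|_l^2\lesssim\lambda\ell^2Q^{2s}/\Theta\le\ell^2\kappa(m)m^q/n$. Consequently,
$$\|\hat h\|_k^2+\lambda\|\hat f\|_l^2\lesssim\ell^8\kappa(m)m^q/n.\tag{21}$$

Let $C_1=14/(\beta-q)$ and $m_-=\max(m_0,m\ell^{-C_1})$. We claim that
$$\kappa(m)m^q\lesssim\ell^{-14}\kappa(m_-)m_-^q.\tag{22}$$
If $m\ge m_0\ell^{C_1}$, this follows from Assumption 2. Otherwise $m_-=m_0$ and equality holds in (20), so $\kappa(m)m^q=n\lambda\Theta^{(2s-d)/d}m^{2sq/d}$. By (19), this is $O(\ell^{-14})$ for large $\gamma$.

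Take $w$ from Lemma 3(c) at level $m_-$. By (21) and (22), $|\langle\hat h,w\rangle_k|\lesssim\ell^{-3}\sqrt{m_-^q/n}$. Since $T^*w=0$, equation (1) gives, with $C_2=2+qC_1/2$,
$$\mathbb P_n[w(Z)\delta(X)]=\zeta(w,\delta)\gtrsim\ell^{-2}\sqrt{m_-^q/n}\ge\ell^{-C_2}\sqrt{m^q/n}.\tag{23}$$
It remains to show that (23) is incompatible with (13).

**Step 3: the case $m<\bar m$.** Equality in (20), together with (21), gives $\|\delta\|_l\lesssim\ell^4Q^s\Theta^{-1/2}$. Apply Lemma 3(a) at the scales $m_-$ and $Q\ell^{C_3}$. Since $[w]_{m_-}\lesssim1$,
$$|\zeta(w,\delta)|\lesssim\sqrt{m^q/n}\,\Big(\ell^{3+C_3d/2}\,\Theta^{1/2}\|\delta\|+\ell^{7-C_3(s-d/2)}\Big).$$
Choose $C_3$ so that the second term in parentheses is $o(\ell^{-C_2})$. By (13), $\Theta^{1/2}\|\delta\|\le N^{-(s-d/2)/2}$. The first term is therefore also $o(\ell^{-C_2})$ for large $\gamma$. This contradicts (23).

**Step 4: the case $m=\bar m$.** By (2), $(1-\Delta)^s\hat f$ is a linear combination of point masses at the $x_i$. Let $i$ be an index that is not crowded at level $m_-$, and put $\rho=\rho_{m_-}/2$.

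On the unit ball $B_1$, define $F(u)=\hat f(x_i+\rho u)$. Since $s$ is an integer, $(\rho^2-\Delta)^sF$ is a multiple of the point mass at the origin. Testing against a fixed smooth bump bounds this multiple by $C\|F\|_{L^2(B_1)}$. A point mass belongs to $H^{-s}$. Sobolev embedding and interior elliptic regularity therefore give, uniformly in $\rho\le1$,
$$|F(0)|\lesssim\|F\|_{H^s(B_{1/2})}\lesssim\|F\|_{L^2(B_1)}.$$
The balls of radius $\rho$ around the uncrowded points are disjoint. Summing over them gives $\sum_{i\text{ uncrowded}}\hat f(x_i)^2\lesssim\rho^{-d}\|\hat f\|^2$.

Now $w$ vanishes at the crowded indices, $\|\hat f\|+\|f^*\|_\infty\lesssim N^{-s}$, and $n\rho^d\asymp\ell^{-8-qC_1}$. By the Cauchy–Schwarz inequality,
$$|\mathbb P_n[w(Z)\delta(X)]|\lesssim\ell^{4+qC_1/2}N^{-s}.$$
The right side of (23) equals $\ell^{-C_2-3}$, so this is a contradiction for large $\gamma$.

All requirements on $\gamma$ involve only $d,q,s,\beta$. Hence (13) fails for every $\lambda>0$, and the theorem holds with $c_\epsilon=cL^{-s}$. ∎

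### A.7 Proof of Proposition 2 and Corollary 1

For a known design, Lemma 1 shows that $\omega_j^a\,\mathbb P_n[Y\,(U\varphi_j)(Z)]$ is unbiased for $\langle f^*,\varphi_j\rangle$, with variance $O(\omega_j^{2a}/n)$. Keeping the frequencies up to $J_1$ gives mean squared error $O(J_1^{-2s})$.

For the lower bound we use the reduction of [6]. Let $f_u=cJ_1^{-s-d/2}\sum_{\varphi_j\in\mathcal G_{J_1}}u_j\varphi_j$ with $u_j=\pm1$. Set $Y=\mathbb E[f_u(X)\mid Z]+\eta$, with independent $\eta\sim N(0,1/2)$. For small $c$, these laws satisfy Assumption 1 with $f^*=f_u$. By Assumption 3(i), the Kullback–Leibler divergences between the sample laws are $O(c^2nJ_1^{-2s-2a})=O(c^2J_1^d)$. The Varshamov–Gilbert bound gives a family of sign vectors, of log-cardinality $\asymp J_1^d$, whose functions are $\gtrsim cJ_1^{-s}$ apart. For small $c$, Fano's inequality proves Proposition 2.

If (5) holds, then (3) gives $n\lesssim J_2^{2s+2a+d}$. Thus $J_*\asymp J_1$, and Theorems 1 and 2 give the minimax rate.

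If (5) fails, choose $t_i\to\infty$ with $t_i^{s+d/2}\kappa(t_i)\to0$, and put $n_i=\lfloor t_i^{s+2a+d/2}/\kappa(t_i)\rfloor$. Along these sample sizes, $J_2\le t_i=o(J_1)$. Theorem 3 then excludes the minimax rate for every choice of $\lambda$.

Finally, (5) and Assumption 2 imply $q<\beta\le s+d/2$. Conversely, if $q<s+d/2$, any Matérn kernel with $q<2b\le s+d/2$ satisfies both. ∎
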